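# How Short Can the Proof Be That Training a Graph Neural Network Solves GNTK Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Song and Sun [QSS23] study when a wide graph neural network (GNN), trained by gradient flow, predicts the same value on a test graph as regression with the graph neural tangent kernel (GNTK). We prove their equivalence theorem from two short tail bounds and one identity. The identity says that a fixed linear combination of the test output and the training outputs is almost conserved during training. The proof needs no auxiliary kernel flow, no induction over time, and no separate estimates for the initial kernel and its drift. Under the normalization used in [QSS23], the required width drops from $\widetilde O(N^2n^{10}d/(\epsilon^6\Lambda_0^{10}))$ to $\widetilde O(N^2n^{7}d/(\epsilon^4\Lambda_0^{7}))$. The proof also covers node-level regression and unnormalized data. For unnormalized data, we show that a width quadratic in the number of nodes $N$ is not enough with the multiplier of [QSS23].

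## 1 Introduction

Graph neural networks are a standard tool for learning from molecules, social networks and other relational data. Their training problem is non-convex. For wide networks, the neural tangent kernel (NTK) [JGH18] replaces training by a linear regression, and Du et al. [DHS+19] defined the corresponding kernel on graphs.

Qin, Song and Sun [QSS23] gave a finite-width equivalence between GNN training and GNTK regression, following the route of [ADH+19, LSS+20]. They run a second gradient flow on the kernel problem and compare the two flows, first on the training set and then on the test graph. The comparison rests on a simultaneous induction over the weights, the training kernel, the test kernel and the loss. The graph-level argument has more than twenty intermediate statements. Yet the conclusion mentions only one flow and one linear system, so we ask:

> *Can the trained network be compared with the solution of the kernel regression directly?*

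It can. Our contributions are the following.

- We give a short, self-contained proof of the equivalence, with explicit constants and for features of any scale (Theorem 4.1).
- We deduce the graph-level and node-level theorems of [QSS23], under the assumptions used there, with smaller widths (Corollaries 4.2 and 4.3).
- We show by example that two stronger literal readings of the graph-level theorem are false (Proposition C.1). The equivalence proof does not use this example.

## 2 Related Work

**Equivalence with kernel regression.** The first non-asymptotic equivalence at a test point is due to Arora et al. [ADH+19]. It was extended to ridge regression in [LSS+20] and to graphs in [QSS23]. These are the closest earlier proofs. They compare the network's trajectory with a linear trajectory, as do [COB19, BL23, LXCL23, ZWW+26] in related settings. We do not use such a trajectory.

**Convergence of wide networks.** The observation that only neurons initialized near a ReLU kink can change their activation is from [LL18, DZPS19, SY19], and we use it. Convergence proofs usually close a loop between small movement, a stable kernel and a decaying loss. Zhu [Zhu26] gives a machine-checked version of this loop for smooth activations. We avoid the loop by bounding the movement over a finite horizon using only monotonicity of the loss, as in [COB19].

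**Interpolation weights and brackets.** Our linear combination uses the classical weights of kernel interpolation [Wen05]. Its exact conservation at infinite width is implicit in the limiting predictor of [JGH18]. Writing an output as an integral of the kernel against the residual is the viewpoint of [Dom20]. Enclosing a family of functions between two fixed functions is the bracketing method of empirical process theory [VW96]. Our contribution is to combine these ideas into a direct finite-width proof.

## 3 Graph Neural Tangent Kernel

The training graphs are $G_1,\dots,G_n$, with labels $Y=(y_1,\dots,y_n)^\top$. The test graph is $G_0$. Each graph has $N$ nodes. Let $x_{i,l}\in\mathbb R^d$ be the aggregated feature of node $l$ of $G_i$, that is, the sum of the features of its neighbors. Put $R:=\max_{i,l}\|x_{i,l}\|$. The index $i$ always ranges over $\{0,\dots,n\}$. Norms are Euclidean for vectors and spectral for matrices.

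### 3.1 Graph Neural Network

With $\sigma(z)=\max\{z,0\}$, define

$$F_i(w):=\sum_{l=1}^N\sigma(w^\top x_{i,l}),\qquad g_i(w):=\sum_{l=1}^N x_{i,l}\,\mathbf 1[w^\top x_{i,l}\ge0].$$

The subdifferential $\partial F_i(w)$ consists of the sums $\sum_l s_lx_{i,l}$ in which $s_l=1$ if $w^\top x_{i,l}>0$, $s_l=0$ if $w^\top x_{i,l}<0$, and $s_l\in[0,1]$ otherwise. It contains $g_i(w)$.

**Definition 3.1 (Network and training).** Draw $a_r\sim\mathrm{unif}\{-1,1\}$ and $w_r(0)\sim\mathcal N(0,I_d)$ independently for $r=1,\dots,m$. Given a multiplier $\kappa>0$, the output $u(t)\in\mathbb R^{n+1}$ and the residual $e(t)\in\mathbb R^{n+1}$ are

$$u_i(t):=\frac{\kappa}{\sqrt m}\sum_{r=1}^m a_rF_i(w_r(t)),\qquad e:=(0,\;y_1-u_1,\;\dots,\;y_n-u_n)^\top .$$

The test prediction is $u_0(t)$. Training is gradient flow on $\frac12\|e\|^2$: the weights are absolutely continuous, and for almost every $t$,

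$$\dot w_r=\frac{\kappa a_r}{\sqrt m}\sum_{j=1}^n e_j\,g_{j,r},\qquad g_{j,r}(t)\in\partial F_j(w_r(t)).\tag{1}$$

The flow analyzed in [QSS23] is the case $g_{j,r}=g_j(w_r)$. Allowing any slope at a kink is the usual convention under which solutions exist [AC84]. Our results hold for every solution.

### 3.2 Kernel Regression

**Definition 3.2 (GNTK regression).** Let $K\in\mathbb R^{(n+1)\times(n+1)}$ be the positive semidefinite matrix

$$K_{ij}:=\mathbb E_{w\sim\mathcal N(0,I_d)}\langle g_i(w),g_j(w)\rangle,\qquad K=\begin{pmatrix}K_{00}&k^\top\\ k&H\end{pmatrix}.$$

Let $\Lambda_0:=\lambda_{\min}(H)$. When $\Lambda_0>0$, the GNTK prediction is $u^*_{\rm test}:=k^\top H^{-1}Y$.

**Definition 3.3 (Size of the data).** Let $B$ and $L$ be any numbers such that, for all $i$ and all $s\in[0,1]^N$,

$$\sum_l\|x_{i,l}\|\le B,\qquad \Big\|\sum_l s_lx_{i,l}\Big\|\le L.$$

The choice $B=L=NR$ is always valid. We call the data *normalized* if $\|g_i(w)\|\le1$ for all $i$ and $w$. Equivalently, the finite-width kernel $\frac1m\sum_r\langle g_i(w_r),g_j(w_r)\rangle$ is at most $1$ for all $i,j$ and all weights.

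## 4 Equivalence between GNTK and Wide GNN

### 4.1 Graph-level regression

**Theorem 4.1 (Main result).** Given

- training graphs with $\Lambda_0>0$ and labels with $\|Y\|\le\sqrt n$,
- an arbitrary test graph,
- an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$,

let $B,L$ be as in Definition 3.3, and let $\ell:=\log\frac{100\,n^2L^2}{\epsilon^2\delta\Lambda_0}$. If

$$\kappa\le\frac{\epsilon\sqrt{\Lambda_0}}{10\,LB\sqrt{n\ell}},\qquad T\ge\frac{\ell}{\kappa^2\Lambda_0},\qquad m\ge\frac{(200\,\kappa TBL^3)^2\,n^5}{\epsilon^2\Lambda_0^3},$$

then with probability at least $1-\delta$,

$$|u_0(T)-u^*_{\rm test}|\le\epsilon .$$

The precise form of the main theorem of [QSS23] is their Theorem D.30. Its proof takes $R$ to bound the aggregated features (Lemma D.21) and uses $\|Y\|\le\sqrt n$ (proof of Lemma D.28). It also assumes data for which the finite-width kernel is at most $1$ (proof of Claim D.18). In this setting we obtain the same multiplier and training time, with a smaller width.

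**Corollary 4.2 (The theorem of [QSS23]).** In the setting of Theorem 4.1, suppose the data are normalized. Then $L=1$ is valid and $R\le1$. The conclusion of Theorem 4.1 holds when

- $\kappa=\dfrac{\epsilon\Lambda_0}{10\,NRn\sqrt\ell}$,
- $T=\dfrac{\ell}{\kappa^2\Lambda_0}$,
- $m\ge C\,\dfrac{N^2n^7d\,\ell^3}{\epsilon^4\Lambda_0^7}$, where $C$ is an absolute constant.

Further logarithmic factors in $1/\kappa$ or $T$ cost only logarithmic factors in $m$.

The parameters have to be read in this way, for two reasons.

- The normalization is not listed in the statement of [QSS23, Theorem D.30]. Without it, that statement is false (Proposition C.1(a)).
- The main-text version [QSS23, Theorem 4.1] pairs $\kappa=\widetilde O(N^{-2})$ with a width of order $N^2$. This pairing fails even for normalized data (Proposition C.1(b)).

The main-text scalings of $\kappa$ and $T$ are valid for all data once the width is increased. Taking $B=L=NR$ in our Theorem 4.1 gives

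$$\kappa=\widetilde\Theta\Big(\frac{\epsilon\sqrt{\Lambda_0}}{N^2R^2\sqrt n}\Big),\qquad T=\widetilde\Theta\Big(\frac{N^4R^4n}{\epsilon^2\Lambda_0^2}\Big),\qquad m=\widetilde\Theta\Big(\frac{(NR)^{12}n^6}{\epsilon^4\Lambda_0^6}\Big).$$

Tildes hide powers of $\ell$. We do not claim that the exponent $12$ is optimal.

### 4.2 Node-level regression

In node-level regression each sample is one node of an $N$-node graph, and there is no sum over nodes. This is Definition 3.1 with a single aggregated feature per sample and $n\le N$. Theorem 4.1 therefore applies as it stands. For normalized data, $B=L=1$ gives the following.

**Corollary 4.3.** Given at most $N$ training nodes with $\Lambda_0>0$ and $\|Y\|\le\sqrt n$, and a test node, suppose all aggregated features have norm at most $1$. If

$$\kappa=\frac{\epsilon\Lambda_0}{10N\sqrt\ell},\qquad T=\frac{\ell}{\kappa^2\Lambda_0},\qquad m\ge C\,\frac{N^7\ell^3}{\epsilon^4\Lambda_0^7},$$

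then $|u_0(T)-u^*_{\rm test}|\le\epsilon$ with probability at least $1-\delta$.

The width in [QSS23, Theorem 4.3] grows as $N^{10}$.

## 5 Overview of Techniques

**An almost conserved quantity.** The outputs obey $\dot u=\kappa^2K_te$, where $K_t$ is the finite-width kernel at time $t$. Let $v:=(1,-H^{-1}k)$. This vector is orthogonal to every training column of $K$, and $e_0=0$. Hence

$$\frac{\mathrm d}{\mathrm dt}\,v^\top u=\kappa^2\,v^\top(K_t-K)\,e .$$

The quantity $v^\top u$ starts near zero because $\kappa$ is small. It stays near zero because $K_t\approx K$ and $e$ decays. Once the labels are fitted, it equals $u_0-u^*_{\rm test}$. This replaces the kernel flow, its convergence analysis, and both comparisons of trajectories.

**No induction.** The loss never increases, so each neuron moves by at most $2\kappa nT/\sqrt m$ up to time $T$. This bound needs no eigenvalue estimate. At the training time in question, it loses only a logarithm against the usual inductive bound.

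**One kernel estimate.** As a neuron ranges over a small ball, its contribution to a kernel entry stays between two fixed functions of its initial position. Hoeffding's inequality for these two functions controls sampling error and drift together, for training and test entries alike.

## 6 Conclusion

The equivalence between training a wide single-layer GNN and GNTK regression follows from two tail bounds and an approximate conservation law. The size of the graphs enters only through $B$ and $L$, so one argument covers graph-level and node-level regression. The optimal dependence on $N$ for unnormalized data remains to be determined.

# Appendix

**Roadmap.** Section A lists the standard inequalities we use. Section B proves Theorem 4.1 and Corollary 4.2. Section C gives the counterexample.

## A Probability Tools

- **Hoeffding [Hoe63].** The average of $m$ independent variables in $[-1,1]$ exceeds its mean by more than $\sqrt{2\ell/m}$ with probability at most $e^{-\ell}$.
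- **Chernoff.** If $\mathbb E\,e^{\lambda X}\le e^{\lambda^2B^2/2}$ for all real $\lambda$, then $\Pr[|X|>B\sqrt{2\ell}]\le2e^{-\ell}$.
- **Gaussian anti-concentration.** If $\xi\sim\mathcal N(0,1)$, then $\Pr[|\xi|\le\rho]\le\rho$, since the density is below $1/2$.
- **Dvoretzky–Kiefer–Wolfowitz [Mas90]** (used only in Section C). The empirical distribution function of $m$ i.i.d. samples is uniformly within $z$ of the true one with probability at least $1-2e^{-2mz^2}$.

## B Equivalence Results

Replace every $x_{i,l}$ by $x_{i,l}/L$, and $\kappa$ by $\kappa L$. This turns $(L,B,\Lambda_0)$ into $(1,B/L,\Lambda_0/L^2)$. It leaves the flow, the outputs, $u^*_{\rm test}$ and the hypotheses of Theorem 4.1 unchanged. **So we assume $L=1$.** Then $K_{ii}\le1$ and $\sqrt{\Lambda_0}\le\sqrt{K_{11}}\le\min\{1,B\}$. In particular $\Lambda_0\le B$, and the hypothesis on $\kappa$ gives $\kappa\le1$.

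### B.1 Gradient flow

An absolutely continuous function has derivative zero almost everywhere on its zero set. Applying this to each $w_r(t)^\top x_{i,l}$ shows that, for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}F_i(w_r)=\langle g,\dot w_r\rangle\quad\text{for every } g\in\partial F_i(w_r).$$

Put $g_{0,r}:=g_0(w_r)$. Then (1) and $a_r^2=1$ give

$$\dot u=\kappa^2K_t\,e,\qquad [K_t]_{ij}:=\frac1m\sum_{r=1}^m\langle g_{i,r},g_{j,r}\rangle .\tag{2}$$

Since $e_0=0$ and $K_t$ is a Gram matrix,

$$\frac{\mathrm d}{\mathrm dt}\|e\|^2=-2\kappa^2\,e^\top K_t\,e\le0.\tag{3}$$

### B.2 Bounding the initial output

**Lemma B.1.** With probability at least $1-2(n+1)e^{-\ell}$, we have $\|u(0)\|\le2\kappa B\sqrt{n\ell}$.

*Proof.* Let $w\sim\mathcal N(0,I_d)$ and let $a$ be an independent uniform sign. For $x_{i,l}\neq0$, the variable $\xi_l:=w^\top x_{i,l}/\|x_{i,l}\|$ is standard normal. The value $F_i(w)$ is a convex combination of $0$ and the variables $B\sigma(\xi_l)$, the latter with weights $\|x_{i,l}\|/B$. Thus

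$$\mathbb E\,e^{\lambda aF_i(w)}=\mathbb E\cosh(\lambda F_i(w))\le\mathbb E_{\xi\sim\mathcal N(0,1)}\cosh(\lambda B\xi)=e^{\lambda^2B^2/2},$$

where the second step uses convexity of $\cosh$ and $0\le\sigma(\xi)\le|\xi|$. By independence, $u_i(0)/\kappa$ satisfies the same bound. Apply Chernoff's bound to each of the $n+1\le2n$ coordinates. ∎

### B.3 Concentration of the kernel near initialization

**Lemma B.2.** Fix $\rho>0$. With probability at least $1-2(n+1)^2e^{-\ell}$, the following holds simultaneously for all $i,j\in\{0,\dots,n\}$, all weights with $\max_r\|w_r-w_r(0)\|\le\rho$, and all choices of $g_{i,r}\in\partial F_i(w_r)$:

$$\Big|\frac1m\sum_{r=1}^m\langle g_{i,r},g_{j,r}\rangle-K_{ij}\Big|\le2B\rho+\sqrt{2\ell/m}.$$

*Proof.* Define

$$b_i(w):=\sum_l\|x_{i,l}\|\cdot\mathbf 1\big[\,|w^\top x_{i,l}|\le\rho\|x_{i,l}\|\,\big].$$

Anti-concentration gives $\mathbb E\,b_i\le B\rho$. A node not counted in $b_i(w)$ keeps its strict sign on the ball of radius $\rho$ around $w$. Hence $\|g_{i,r}-g_i(w_r(0))\|\le b_i(w_r(0))$.

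Fix $i,j$, and define two functions of $w$ with values in $[-1,1]$:

$$h^+:=\min\{1,\ \langle g_i,g_j\rangle+b_i+b_j\},\qquad h^-:=\max\{-1,\ \langle g_i,g_j\rangle-b_i-b_j\}.$$

All subgradients have norm at most $L=1$, so

$$h^-(w_r(0))\le\langle g_{i,r},g_{j,r}\rangle\le h^+(w_r(0)).$$

Moreover, $\mathbb E\,h^+\le K_{ij}+2B\rho$ and $\mathbb E\,h^-\ge K_{ij}-2B\rho$. Apply Hoeffding's inequality to the averages of $h^+(w_r(0))$ and of $-h^-(w_r(0))$, and take a union bound over $i,j$. ∎

### B.4 Main result

*Proof of Theorem 4.1.* Set $\rho:=2\kappa nT/\sqrt m$. The events of Lemmas B.1 and B.2 both hold except with probability at most $12n^2e^{-\ell}\le\delta$. We work on their intersection.

**Step 1: the kernel stays close to $K$.** By Lemma B.1 and the hypothesis on $\kappa$,

$$\|u(0)\|\le\epsilon\sqrt{\Lambda_0}/5.\tag{4}$$

By (3), $\|e(t)\|\le\|e(0)\|\le2\sqrt n$. By (1), $\|\dot w_r\|\le\kappa\sqrt n\,\|e\|/\sqrt m\le\rho/T$. So Lemma B.2 applies throughout $[0,T]$, and

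$$\|K_t-K\|\le2n\cdot\frac{4\kappa TBn+\sqrt{2\ell}}{\sqrt m}\le\frac{10\,\kappa TBn^2}{\sqrt m}\le\frac{\epsilon\Lambda_0^{3/2}}{20\sqrt n}.\tag{5}$$

Here the first step bounds the norm by $n+1\le2n$ times the largest entry. The second uses $\kappa TB\ge\ell B/(\kappa\Lambda_0)\ge\ell\ge\sqrt{2\ell}$. The third is the hypothesis on $m$.

**Step 2: the residual decays.** The right side of (5) is at most $\Lambda_0/2$. Also $e^\top Ke\ge\Lambda_0\|e\|^2$, because $e_0=0$. So (3) gives $\frac{\mathrm d}{\mathrm dt}\|e\|^2\le-\kappa^2\Lambda_0\|e\|^2$, and therefore $\|e(t)\|\le2\sqrt n\exp(-\kappa^2\Lambda_0t/2)$ on $[0,T]$. Using $\kappa^2\Lambda_0T\ge\ell$, we get

$$\|e(T)\|\le\frac{\epsilon\sqrt{\Lambda_0}}5,\qquad\kappa^2\int_0^T\|e(t)\|\,\mathrm dt\le\frac{4\sqrt n}{\Lambda_0}.\tag{6}$$

**Step 3: the almost conserved quantity.** Let $c:=H^{-1}k$ and $v:=(1,-c)$. From $0\le v^\top Kv=K_{00}-c^\top Hc$ we get $\Lambda_0\|c\|^2\le1$, so $\|v\|\le\sqrt{2/\Lambda_0}$. Since $k-Hc=0$ and $e_0=0$, we have $v^\top Ke(t)=0$ for all $t$. Finally, $u+e=(u_0,Y)$. Integrating (2) now gives

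$$u_0(T)-u^*_{\rm test}=v^\top\big(u(T)+e(T)\big)=v^\top\Big(u(0)+e(T)+\kappa^2\int_0^T(K_t-K)\,e(t)\,\mathrm dt\Big).$$

By (4), (5) and (6), each of the three vectors in the last bracket has norm at most $\epsilon\sqrt{\Lambda_0}/5$. Hence $|u_0(T)-u^*_{\rm test}|\le3\sqrt2\,\epsilon/5<\epsilon$. ∎

**Remark B.3 (Later times).** On the same event, the bound holds at every $t\ge T$. Indeed, (5) and the integral bound in (6) remain valid until some neuron first reaches distance $\rho$ from its start. Up to that time, (1) shows that each neuron travels at most $4n/(\kappa\Lambda_0\sqrt m)$. This is less than $\rho$ because $\ell>2$. So no neuron reaches distance $\rho$, and Steps 2 and 3 apply at time $t$.

*Proof of Corollary 4.2.* We identify $L$ and $B$ for normalized data. Note that $F_i(w)=w^\top g_i(w)\le\|w\|$.

If $z=\sum_ls_lx_{i,l}$ with $s\in[0,1]^N$, then $\|z\|^2=\sum_ls_l\,z^\top x_{i,l}\le F_i(z)\le\|z\|$. So $L=1$ is valid, and $R\le1$.

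Taking a Gaussian expectation in $F_i(w)\le\|w\|$ gives $\sum_l\|x_{i,l}\|/\sqrt{2\pi}\le\sqrt d$. So $B=\min\{NR,\sqrt{2\pi d}\}$ is valid.

The stated $\kappa$ is admissible in Theorem 4.1 because $B\le NR$ and $\Lambda_0\le1$. Substituting $\kappa T=10NRn\ell^{3/2}/(\epsilon\Lambda_0^2)$, $B^2\le2\pi d$ and $R\le1$ into the width condition gives the stated $m$. ∎

## C Limits on the Choice of Parameters

Take $d=2$, $n=1$, $y_1=1$, and $N$ divisible by $4$. Every graph below is a perfect matching, so aggregation only permutes the node features. Unlisted features are zero, as in the padding allowed by [QSS23]. For an integer $1\le M\le N/4$:

- the training graph has one feature $(1,0)$;
- the test graph $G'$ has $M$ copies of $(1,0)$;
- the test graph $G''$ has $M$ copies of each of the four vectors $(\pm\frac12,\pm\frac12)$.

At $w=(\alpha,\beta)$, the functions $F$ of these graphs are $\sigma(\alpha)$, $M\sigma(\alpha)$ and $M\max\{|\alpha|,|\beta|\}$. Thus $R=1$ and $\Lambda_0=1/2$. The GNTK predictions are $M$ on $G'$ and $2M\Pr[\alpha>|\beta|]=M/2$ on $G''$. The data are normalized when $M=1$.

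**Proposition C.1.** Let $N\to\infty$, and suppose that either

- (a) $M=N/4$, $\kappa\le N^{-1+o(1)}$ and $m=N^{2+o(1)}$; or
- (b) $M=1$, $m\to\infty$ and $\kappa\sqrt m\to0$.

Then with probability $1-o(1)$, there is no time at which the network is within $1/10$ of the GNTK prediction on both $G'$ and $G''$.

So for every choice of $T$, the equivalence fails on one of the two test graphs with probability at least $1/2-o(1)$. Case (b) includes $\kappa=\widetilde O(N^{-2})$ with $m=N^{2+o(1)}$. It also shows that the factor $N^2$ in Corollary 4.2 is necessary for the multiplier used there.

*Proof.* Let $p(t)$ and $q(t)$ be the outputs on $G'$ and $G''$, divided by $M$. Then $p$ is also the training output. By Chebyshev's inequality, $|p(0)|,|q(0)|\le\kappa\log m=o(1)$ with probability $1-o(1)$. By (2), the residual $1-p$ then stays positive, so

$$\tau(t):=\frac{\kappa}{\sqrt m}\int_0^t(1-p)$$

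is increasing.

Write $w_r(0)=(\alpha_r,\beta_r)$. Under (1), a neuron with $\alpha_r<0$ never moves, and a neuron with $\alpha_r>0$ is at $(\sigma(\alpha_r+a_r\tau),\beta_r)$. With $\theta:=\kappa\sqrt m$, it follows that

$$p=p(0)+\theta\int_0^\tau P(s)\,\mathrm ds,\qquad q=q(0)+\theta\int_0^\tau Q(s)\,\mathrm ds,$$

where

$$P(s):=\tfrac1m\#\{r:\alpha_r>0,\ \alpha_r+a_rs>0\},\qquad Q(s):=\tfrac1m\#\{r:\alpha_r>0,\ \alpha_r+a_rs>|\beta_r|\}.$$

Let $\alpha,\beta$ be independent standard normal variables, and put $\phi(s):=\Pr[0<\alpha\le s]$. Then

$$\mathbb E\,P(s)=\tfrac12-\tfrac12\phi(s),\qquad \mathbb E\,Q(s)=\tfrac14\Pr[|\beta|-|\alpha|<s]+\tfrac14\Pr[|\alpha|-|\beta|>s]=\tfrac14 .$$

Split $P$ and $Q$ according to the sign of $a_r$. Each part is an empirical distribution or survival function, with the excluded neurons placed at $\pm\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P$ and $Q$ are uniformly within $(\log m)/\sqrt m$ of their means with probability $1-o(1)$.

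Put $\bar\phi(\tau):=\frac1\tau\int_0^\tau\phi$, with $\bar\phi(0):=0$. On these events, at all times,

$$q=\frac{\theta\tau}4+O\big(\kappa(1+\tau)\log m\big),\qquad q-\frac p2=\frac{\theta\tau}4\,\bar\phi(\tau)+O\big(\kappa(1+\tau)\log m\big).\tag{7}$$

The function $\bar\phi$ increases to $1/2$, and $\bar\phi(\tau)=\Omega(\min\{\tau,1\})$.

Suppose both test errors are at most $1/10$ at some time. Then $|q-\frac12|\le\frac1{10}$ and $|q-\frac p2|\le\frac3{20M}$. Since $\kappa\tau=\theta\tau/\sqrt m$, the first equation in (7) forces $\frac32\le\theta\tau\le\frac52$ for large $N$. The second then gives

$$\frac3{20M}\ \ge\ \frac38\,\bar\phi(1/\theta)-O\big((\kappa+m^{-1/2})\log m\big).$$

In case (a), $\theta\le N^{o(1)}$, so the right side is at least $N^{-o(1)}$ while the left side is $O(1/N)$. In case (b), the right side tends to $3/16$ while the left side is $3/20$. Both are contradictions. ∎
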